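# Orthogonal deviations problem for generalized logistic function and nonmonotonic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We fit the generalized logistic function, with known saturation level $A$ and known asymmetry coefficient, to data with ordinates in $(0,A)$ by minimizing the weighted sum of the $p$-th powers of orthogonal distances, $1\le p<\infty$. A best nondecreasing curve exists if every pair with $t_i<t_j$ and $f_i>f_j$ satisfies $t_j-t_i\ge\|(f_i,A-f_j)\|_q$, where $1/p+1/q=1$. This threshold is exact: each pair violating it is the only inversion of some weighted four-point data set without a best fit. For arbitrarily ordered data we define an explicit index. If it is positive (nonnegative for $p=1$), a best fit exists. If it is negative, two suitable additional observations near the asymptotes produce data without a best fit.*

**Key words:** *generalized logistic function, least orthogonal absolute deviations, total least squares, existence problem*

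**AMS subject classifications:** 65D10, 62J02, 41A50

## 1. Introduction

A standard description of growth with saturation is Nelder's [12] generalized logistic function

$$f(t;b,c)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad b>0. \tag{1}$$

Throughout, the saturation level $A>0$ and the asymmetry coefficient $\gamma>0$ are known. The parameters $b,c$ are to be estimated from observations $P_i=(t_i,f_i)$ with weights $w_i>0$, $i=1,\dots,m$.

If the abscissae are exact, one usually minimizes the sum of squared vertical deviations. Existence results for that problem are given in [6] and, for the three-parameter logistic function, in [8]. If both coordinates are in error (see [1]), it is natural to minimize

$$F_p(b,c,\delta)=\sum_{i=1}^m w_i\Big(\big(f_i-f(t_i+\delta_i;b,c)\big)^2+\delta_i^2\Big)^{p/2},\qquad \delta\in\mathbb R^m,\quad 1\le p<\infty. \tag{2}$$

For $p=1$ this is the criterion of least orthogonal absolute deviations (LOAD, see [13]), and for $p=2$ that of total least squares (TLS).

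Building on work for the exponential function [11], [14], Marošević [10] proved that the LOAD problem for (1) has a solution if $0<f_i<A$ and the sequence $(f_i)$ is monotonic. He noted that the same holds for TLS. Other TLS existence theorems can be found in [9], for models $\phi^{-1}(at+b)$, and in [4], for the Bass model. Jukić and Scitovski [7] also treat TLS for (1), as we recall under a hypothesis based on Chebyshev's inequality

$$\sum_{i<j}w_iw_j(t_j-t_i)(f_j-f_i)\ge0. \tag{3}$$

We have not had the text of [7] at hand and make no claim about its precise hypotheses. We show below that (3) alone is not sufficient for the functional (2), for any $p$.

In this paper we determine how far the monotonicity assumption can be relaxed, for all $1\le p<\infty$ and ordinates in $(0,A)$. Call a pair $i<j$ with $f_i>f_j$ an *inversion*. Theorem 1 allows any number of inversions, provided that each satisfies an explicit inequality, and Corollary 5 shows that no further pair can be allowed. Theorem 2 covers closely spaced inversions too, by means of an index $\Delta$ computed from the best step-shaped curves. Theorem 3 is its converse for data supplemented by two points near the asymptotes. For $p=1$ these two theorems cover every value of $\Delta$; for $p>1$ the value $\Delta=0$ is left undecided.

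Comparing a functional with its values at the boundary of the parameter set is the existence level method of Demidenko [3] and Jukić [5], and Lemma 2 is an instance of it. The idea of tilting a limiting step is taken from [10]. The inverse model function is used for TLS in [9].

## 2. The existence problem

Let $m\ge2$, $t_1<\dots<t_m$ and $0<f_i<A$ for all $i$. Put

$$S=\{(b,c):b>0,\ c\ge0\},\qquad D=\{(b,c):b>0,\ c\le0\}.$$

We call the problem *solvable on $S$* if $F_p$ attains its infimum on $S\times\mathbb R^m$, and likewise for $D$ and $S\cup D$. Let $q=p/(p-1)$, with $q=\infty$ for $p=1$, and let $\|\cdot\|_q$ be the $\ell_q$ norm on $\mathbb R^2$.

**Theorem 1.** *Let $1\le p<\infty$ and $0<f_i<A$ for all $i$, and let the positive weights be arbitrary.*

*(i) The problem is solvable on $S$ if*

$$t_j-t_i\ge\|(f_i,\,A-f_j)\|_q\qquad\text{whenever } i<j \text{ and } f_i>f_j. \tag{4}$$

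*(ii) The problem is solvable on $D$ if $t_j-t_i\ge\|(A-f_i,\,f_j)\|_q$ whenever $i<j$ and $f_i<f_j$.*

The right-hand side of (4) is $\max\{f_i,A-f_j\}$ for LOAD and $\sqrt{f_i^2+(A-f_j)^2}$ for TLS. For nondecreasing data condition (4) is empty, so the theorem of [10] is a special case.

We need some notation and two lemmas. Let $d_i(b,c)$ be the Euclidean distance from $P_i$ to the graph of (1). Then

$$E(b,c):=\sum_{i=1}^m w_id_i(b,c)^p=\min_\delta F_p(b,c,\delta).$$

Since $d_i<A$, the minimum may be taken over $|\delta_i|\le A$. Hence $E$ is continuous, and solvability means that $E$ attains its infimum.

The function $\varphi(u)=A(1+e^{-u})^{-1/\gamma}$ has the increasing inverse

$$\psi(y)=-\ln\big((A/y)^\gamma-1\big),\qquad 0<y<A.$$

Write $\psi_i=\psi(f_i)$. We have $f(t;b,c)=\varphi(c\gamma t-\ln b)$ and

$$\varphi(u)\le Ae^{u/\gamma},\qquad A-\varphi(u)\le Ae^{-u}/\gamma. \tag{5}$$

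For $c>0$ put $s=1/(c\gamma)$ and $\tau=s\ln b$. The graph of (1) is then the curve $t=\tau+s\psi(y)$, $0<y<A$. In these parameters we write $d_i[\tau,s]$ and $E[\tau,s]$.

As $s\to0$ this curve approaches the *step*

$$Z_\tau=\big((-\infty,\tau]\times\{0\}\big)\cup\big(\{\tau\}\times[0,A]\big)\cup\big([\tau,\infty)\times\{A\}\big).$$

The distance from $P_i$ to $Z_\tau$ is

$$z_i(\tau)=\begin{cases}\min\{\tau-t_i,\ f_i\},&\tau\ge t_i,\\ \min\{t_i-\tau,\ A-f_i\},&\tau\le t_i.\end{cases}$$

Put

$$\Phi(\tau)=\sum_{i=1}^m w_iz_i(\tau)^p,\qquad \Phi^*=\min\Phi,\qquad T=\{\tau:\Phi(\tau)=\Phi^*\}.$$

The function $\Phi$ is continuous. It is nondecreasing and larger than $\Phi(t_m)$ on $(t_m,\infty)$, and nonincreasing and larger than $\Phi(t_1)$ on $(-\infty,t_1)$. Thus $T$ is a nonempty compact subset of $[t_1,t_m]$, and outside any neighbourhood of $T$ the infimum of $\Phi$ exceeds $\Phi^*$. Define

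$$L(\tau)=\{i:0<\tau-t_i<f_i\},\qquad R(\tau)=\{j:0<t_j-\tau<A-f_j\},$$

$$B(\tau)=\{i:\tau-t_i=f_i\ \text{ or }\ t_i-\tau=A-f_i\}.$$

If $p=1$, then $\Phi$ is concave on each $[t_k,t_{k+1}]$, so $T$ contains some $t_k$.

If $p>1$, then $z_i^p$ is continuously differentiable except at the two *break points* $t_i+f_i$ and $t_i+f_i-A$, where its derivative jumps downwards. A minimum point of $\Phi$ therefore cannot be a break point. So for $\tau\in T$ we have $B(\tau)=\emptyset$ and $\Phi'(\tau)=0$, that is,

$$\sum_{i\in L(\tau)}w_i(\tau-t_i)^{p-1}=\sum_{j\in R(\tau)}w_j(t_j-\tau)^{p-1}. \tag{6}$$

On each interval into which the break points divide the line, $\Phi$ is strictly convex or constant. The constant value cannot be $\Phi^*$, because it is also taken at a break point. Hence $T$ is finite for $p>1$.

**Lemma 1.** *(a) For all $\tau\in\mathbb R$ and $s>0$ we have $d_i[\tau,s]\le z_i(\tau+s\psi_i)$.*

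*(b) There are $C,s_0>0$ such that $d_i[\tau,s]\ge z_i(\tau+s\psi_i)-Cs^2$ for all $i$, all $\tau\in\mathbb R$ and $0<s\le s_0$.*

**Proof.** Put $x=\tau+s\psi_i-t_i$ and $z=z_i(\tau+s\psi_i)$. We assume $x\ge0$, so that $z=\min\{x,f_i\}$. For $x<0$ the argument is the same, with heights measured downwards from $A$.

The horizontal distance from $P_i$ to the curve is $x$, and the vertical distance is less than $f_i$. This gives (a).

For (b), let $\rho$ be the distance from $P_i$ to the point of the curve with ordinate $y$, and put $g=\psi_i-\psi(y)$. Then

$$\rho^2=(x-sg)^2+(f_i-y)^2.$$

If $y\ge f_i$, then $g\le0$ and $\rho\ge x\ge z$. If $y<f_i$, then $z\le|x-sg|+sg$, and for small $s$ there are three possibilities.

- Let $f_i/2\le y<f_i$, and let $\lambda$ be the maximum of $\psi'$ on $[f_i/2,f_i]$. Then $z\le|x-sg|+s\lambda(f_i-y)\le\rho\sqrt{1+s^2\lambda^2}$. Hence $\rho\ge z-A\lambda^2s^2/2$.
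- Let $s^2\le y<f_i/2$. Then $sg\le\theta(s):=s(\psi_i-\psi(s^2))$. Both $\psi(s^2)$ and $\psi(A-s^2)$ are $O(\ln(1/s))$, so $\theta(s)\to0$. Hence $\rho^2\ge z^2-2A\theta(s)+f_i^2/4\ge z^2$ for small $s$.
- Let $y<s^2$. Then $\rho\ge f_i-s^2\ge z-s^2$.

None of the constants depends on $\tau$. $\square$

Put $H(\tau,s)=\sum_i w_iz_i(\tau+s\psi_i)^p$. The functions $z_i$ are Lipschitz, and so is $u\mapsto u^p$ on $[0,A]$. By Lemma 1, uniformly in $\tau$ as $s\to0^+$,

$$E[\tau,s]\le H(\tau,s),\qquad E[\tau,s]=H(\tau,s)+O(s^2),\qquad H(\tau,s)=\Phi(\tau)+O(s). \tag{7}$$

**Lemma 2.** *We have $\inf_SE\le\Phi^*$. If a sequence $(b_n,c_n)$ in $S$ has no subsequence converging in $S$, then $\liminf E(b_n,c_n)\ge\Phi^*$. Consequently, the problem is solvable on $S$ if and only if $E(b,c)\le\Phi^*$ for some $(b,c)\in S$.*

**Proof.** The first assertion follows from (7) with $\tau\in T$.

For the second, pass to a subsequence along which $E$ tends to its lower limit and either $c_n\to\infty$, or $(c_n)$ is bounded and $b_n$ tends to $0$ or $\infty$. If $c_n\to\infty$, apply (7). Otherwise $f(\cdot;b_n,c_n)$ tends to $A$ or to $0$ uniformly on bounded sets. Then $E(b_n,c_n)$ tends to $\sum w_i(A-f_i)^p\ge\Phi(t_1)$ or to $\sum w_if_i^p\ge\Phi(t_m)$.

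A minimizer satisfies $E\le\Phi^*$ by the first assertion. Conversely, let $E(b,c)\le\Phi^*$. Either $(b,c)$ is a minimizer, or $\inf_SE<\Phi^*$. In the latter case a minimizing sequence has a subsequence converging in $S$, and its limit is a minimizer. $\square$

**Proof of Theorem 1. Case (i).** Condition (4) implies:

$$\text{if } i\le j \text{ and } t_j-t_i<\max\{f_i,A-f_j\},\ \text{ then } f_i\le f_j. \tag{8}$$

It suffices to find $\tau\in T$ and $v\in\mathbb R$ such that

$$\psi_i\le v\ \ (i\in L(\tau)),\qquad \psi_j\ge v\ \ (j\in R(\tau)),\qquad \psi_k=v\ \text{ if } t_k=\tau. \tag{9}$$

Indeed, for small $s>0$ we then have $z_i(\tau+s(\psi_i-v))\le z_i(\tau)$ for every $i$. For the indices mentioned in (9), the argument of $z_i$ moves towards $t_i$ or stays fixed. For every other index, $z_i(\tau)$ is already the largest value of $z_i$ on that side of $t_i$. By Lemma 1(a), $E[\tau-sv,s]\le\Phi^*$, and Lemma 2 applies.

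**Subcase (i1).** Some $t_k$ belongs to $T$. Take $\tau=t_k$ and $v=\psi_k$. Then (9) follows from (8).

**Subcase (i2).** No $t_k$ belongs to $T$. Then $p>1$. Take $\tau\in T$, say $t_k<\tau<t_{k+1}$, and write $L=L(\tau)$, $R=R(\tau)$. By (6), these sets are both empty or both nonempty. If they are empty, any $v$ satisfies (9). So assume that they are nonempty, and let $\Lambda>0$ be the common value in (6).

For $i\in L$ we have $t_k-t_i<\tau-t_i<f_i$, so $f_i\le f_k$ by (8). It follows that $\tau-t_k<f_k$, that is, $k\in L$. In the same way $k+1\in R$, and $f_j\ge f_{k+1}$ for $j\in R$. It remains to show that $f_k\le f_{k+1}$, since then $v=\psi_k$ satisfies (9).

Put $x_i=\tau-t_i$, $y_j=t_j-\tau$, $x=x_k$, $y=y_{k+1}$ and $\ell=x+y=t_{k+1}-t_k$. Move the step from $\tau$ to $t_{k+1}$. The distances with indices outside $L\cup R$ do not increase. Those with $i\in L$ become at most $f_i$, and those with $j\in R$ become $y_j-y$. Since $t_{k+1}\notin T$,

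$$0<\Phi(t_{k+1})-\Phi(\tau)\le\sum_{i\in L}w_i(f_i^p-x_i^p)-\sum_{j\in R}w_j\big(y_j^p-(y_j-y)^p\big).$$

From $f_i\le f_k$, $x_i\ge x$ and $y_j\ge y$ we get

$$f_i^p-x_i^p\le x_i^{p-1}\Big(\frac{f_k^p}{x^{p-1}}-x\Big),\qquad y_j^p-(y_j-y)^p\ge y\,y_j^{p-1}.$$

Therefore $0<\Lambda\big(f_k^p/x^{p-1}-\ell\big)$, which is equivalent to $x\,\ell^{q-1}<f_k^q$. Moving the step to $t_k$ gives, symmetrically, $y\,\ell^{q-1}<(A-f_{k+1})^q$. Adding the two inequalities yields

$$t_{k+1}-t_k=\ell<\|(f_k,\,A-f_{k+1})\|_q.$$

By (4), the pair $k,k+1$ is not an inversion, as required.

**Case (ii).** The reflection $t\mapsto-t$ preserves distances, changes the sign of $c$, and turns the hypothesis of (ii) into (4). $\square$

**Corollary 1.** *If $t_{i+1}-t_i\ge2^{1/q}A$ for all $i$, then the problem is solvable on $S$, on $D$ and on $S\cup D$, for all weights and all $f_i\in(0,A)$.* $\square$

**Remark 1.** Theorem 1 remains true if $\varphi$ is any increasing homeomorphism of $\mathbb R$ onto $(0,A)$, and if distances are measured in any norm lying between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. This includes the Gompertz curve and the total $\ell_p$ criterion.

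Indeed, Lemma 1(a) uses only horizontal and vertical segments. Lemma 1(b) was needed only for the lower bound as $s\to0$ in Lemma 2, and it can be replaced there as follows. Given $\theta>0$, for small $s$ every point of the curve lies within $\ell_\infty$-distance $\theta$ of $Z_\tau$, uniformly in $\tau$. Since $z_i(\tau)$ is also the $\ell_\infty$-distance from $P_i$ to $Z_\tau$, we get $d_i[\tau,s]\ge z_i(\tau)-\theta$.

## 3. The existence problem for arbitrarily ordered data

We return to the functional (2) and impose no condition on the order of the $f_i\in(0,A)$. We define the *index* $\Delta$ of the data as follows. For $p>1$ put

$$\Delta(\tau)=\sum_{j\in R(\tau)}w_j(t_j-\tau)^{p-1}\psi_j-\sum_{i\in L(\tau)}w_i(\tau-t_i)^{p-1}\psi_i,\qquad \Delta=\max_{\tau\in T}\Delta(\tau).$$

For $p=1$ put $e_{ik}=\operatorname{sgn}(t_i-t_k)(\psi_i-\psi_k)$ and

$$\Delta_k=\sum_{i\in L(t_k)\cup R(t_k)}w_ie_{ik}+\sum_{i\in B(t_k)}w_i\max\{e_{ik},0\},\qquad \Delta=\max_{k:\ t_k\in T}\Delta_k.$$

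No nonlinear curve has to be fitted in order to find $\Delta$. For $p=1$ one evaluates $\Phi$ at the $m$ abscissae, and for $p=2$ one minimizes a quadratic function on each of at most $2m+1$ intervals.

**Theorem 2.** *Let $1\le p<\infty$ and $0<f_i<A$ for all $i$. Then*

$$\inf_{b>0}E(b,c)=\Phi^*-\frac{p\,\Delta}{c\gamma}+o(1/c),\qquad c\to\infty. \tag{10}$$

*(i) If $\Delta>0$, or if $p=1$ and $\Delta=0$, the problem is solvable on $S$.*

*(ii) If $\Delta<0$, there is $c_0$ such that $E(b,c)>\Phi^*$ for all $b>0$ and $c>c_0$. The problem is then solvable on $S$ if and only if $E(b,c)\le\Phi^*$ for some $b>0$ and $0\le c\le c_0$.*

**Proof.** Put $G(s)=\min_\tau H(\tau,s)$. By (7), formula (10) is equivalent to $G(s)=\Phi^*-p\Delta s+o(s)$.

**Case $p=1$.** The function $H(\cdot,s)$ is the function $\Phi$ for the abscissae $t_i-s\psi_i$. So it attains its minimum at one of the points $t_k-s\psi_k$. For small $s>0$, the definition of $z_i$ gives

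$$H(t_k-s\psi_k,s)=\sum_i w_iz_i\big(t_k+s(\psi_i-\psi_k)\big)=\Phi(t_k)-s\Delta_k.$$

Hence for small $s>0$ we have exactly

$$G(s)=\Phi^*-s\Delta. \tag{11}$$

**Case $p>1$.** We use Danskin's argument [2]. The finite set $T$ contains no break point. Hence $H$ is continuously differentiable near $T\times\{0\}$, and $\partial_sH(\tau,0)=-p\Delta(\tau)$ for $\tau\in T$. Choosing $\tau\in T$ with $\Delta(\tau)=\Delta$ gives $G(s)\le\Phi^*-p\Delta s+o(s)$.

Let $\tau_s$ minimize $H(\cdot,s)$. By (7), $\Phi(\tau_s)\to\Phi^*$, so the distance from $\tau_s$ to $T$ tends to zero. By the mean value theorem, for some $s'\in(0,s)$,

$$G(s)=\Phi(\tau_s)+s\,\partial_sH(\tau_s,s')\ge\Phi^*-p\Delta s+o(s).$$

This proves (10).

If $\Delta>0$, then (10) provides a point with $E<\Phi^*$. If $p=1$ and $\Delta=0$, then (11) and the first inequality in (7) provide a point with $E\le\Phi^*$. So (i) follows from Lemma 2, and (ii) follows from (10) and Lemma 2. $\square$

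For TLS the condition is Chebyshev's inequality for the transformed ordinates, restricted to one window of the data.

**Corollary 2.** *Let $p=2$, $\tau\in T$ and $K=\{i:\tau<t_i+f_i<\tau+A\}$. The problem is solvable on $S$ if*

$$\sum_{i,j\in K,\ i<j}w_iw_j(t_j-t_i)(\psi_j-\psi_i)>0.$$

**Proof.** The set $K$ consists of $L(\tau)$, $R(\tau)$ and the index with $t_k=\tau$, if there is one. By (6), $\tau$ is the weighted mean of the $t_i$, $i\in K$. Hence $\Delta(\tau)=\sum_{i\in K}w_i(t_i-\tau)\psi_i$ equals the displayed sum divided by $\sum_{i\in K}w_i$. $\square$

Theorem 1 allows inversions between distant observations. The next corollary allows arbitrary inversions between neighbouring ones.

**Corollary 3.** *Let $p=1$, $w_i=1$ and $t_i=t_1+(i-1)h$. Let $n\ge1$ be an integer such that $m\ge2n+1$ and $(n+1)h\le f_i\le A-(n+1)h$ for all $i$. If $f_i\le f_j$ whenever $j-i>n$, then the problem is solvable on $S$.*

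**Proof.** Let $t_k\in T$. Suppose that $m-k<n$, so that $k-1\ge n+1$. Moving the step to $t_{k-1}$ decreases each of $z_{k-1},\dots,z_{k-n-1}$ by $h$ and does not increase any other $z_i$ with $i<k$. The remaining distances, at most $n$ in number, increase by at most $h$ each. This contradicts $t_k\in T$. So $m-k\ge n$ and, symmetrically, $k-1\ge n$.

The indices $k\pm\nu$, $1\le\nu\le n$, belong to $L(t_k)\cup R(t_k)$. Their contribution to $\Delta_k$ is

$$\sum_{\nu=1}^n(\psi_{k+\nu}-\psi_{k-\nu})=\sum_{\nu=1}^n(\psi_{k+n+1-\nu}-\psi_{k-\nu})\ge0.$$

All other indices have $e_{ik}\ge0$. Thus $\Delta\ge0$, and Theorem 2(i) applies. $\square$

A positive index also permits observations beyond the asymptotes.

**Corollary 4.** *Let $\Delta>0$. Adjoin finitely many points with arbitrary positive weights, each satisfying either $t<t_1$, $f\le0$ or $t>t_m$, $f\ge A$. The enlarged problem is solvable on $S$.*

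**Proof.** Let $\widetilde E$ be the enlarged functional, which is again continuous. Let $C_0$ be the weighted sum of the $p$-th powers of the distances from the new points to the strip $\mathbb R\times[0,A]$. Then $\widetilde E\ge E+C_0$. By Lemma 2, $\liminf\widetilde E\ge\Phi^*+C_0$ along every sequence without a subsequence converging in $S$.

Let $\tau_s$ minimize $H(\cdot,s)$. Its distance from $T\subset[t_1,t_m]$ tends to zero. By (5), the vertical distance from a new point to the curve with parameters $[\tau_s,s]$ exceeds its distance to the strip by $o(s)$. Therefore, for small $s$,

$$\widetilde E[\tau_s,s]\le\Phi^*+C_0-p\Delta s+o(s)<\Phi^*+C_0.$$

So a minimizing sequence has a subsequence converging in $S$. $\square$

## 4. Sharpness of the conditions

Fix any $t_0<t_1$ and $t_{m+1}>t_m$. For $W>0$ and $0<\eta<A/2$, the *extended data* are obtained by adjoining the points

$$P_0=(t_0,\eta),\qquad P_{m+1}=(t_{m+1},A-\eta),$$

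each with weight $W$. Quantities belonging to the extended data carry a tilde.

**Theorem 3.** *Let $1\le p<\infty$ and $0<f_i<A$ for all $i$, and let $\Delta$ be the index of the original data.*

*(i) If $\Delta>0$, or if $p=1$ and $\Delta=0$, then for every $W>0$ the extended problem is solvable on $S$ for all sufficiently small $\eta>0$.*

*(ii) If $\Delta<0$, there is $W_0$ with the following property. For every $W\ge W_0$ and all sufficiently small $\eta>0$, depending on $W$, the extended problem is solvable neither on $S$ nor on $S\cup D$.*

**Proof.** Put $r=\frac13\min\{t_1-t_0,\ t_{m+1}-t_m\}$ and $J=[t_1-r,t_m+r]$. Choose $\omega>0$ such that $\Phi\ge\Phi^*+2\omega$ outside $J$. Let $\eta<r$ and $2W\eta^p<\omega$. For $\tau\in J$, both new points have distance $\eta$ from $Z_\tau$, and neither belongs to $L(\tau)\cup R(\tau)\cup B(\tau)$. Outside $J$ we have $\widetilde\Phi\ge\Phi\ge\Phi^*+2\omega$. Hence

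$$\widetilde\Phi^*=\Phi^*+2W\eta^p<\Phi^*+\omega,\qquad \widetilde T=T,\qquad \widetilde\Delta=\Delta.$$

**Case (i)** now follows from Theorem 2(i).

**Case (ii).** By Lemma 2, $\inf_S\widetilde E\le\widetilde\Phi^*$. So it suffices to show that $\widetilde E>\widetilde\Phi^*$ everywhere on $S\cup D$.

By (10), (7) and (5), there are $\kappa,s_1>0$, independent of $W$ and $\eta$, such that for $0<s\le s_1$

$$E[\tau,s]\ge\Phi^*+\kappa s\quad(\tau\in\mathbb R),\qquad E[\tau,s]\ge\Phi^*+\omega\quad(\tau\notin J), \tag{12}$$

$$\varphi(-r/s)\le s^2,\qquad A-\varphi(r/s)\le s^2. \tag{13}$$

Choose $0<\mu<\min\{r,A/4\}$ so small that

$$\psi(A-2\mu)-\psi(2\mu)>(t_{m+1}-t_0+2r)/s_1.$$

Put $W_0=(\Phi^*+\omega)/\mu^p$, fix $W\ge W_0$, and let also $\eta<\mu$.

**Subcase (ii1).** Let $c\gamma\le1/s_1$, which includes all $c\le0$. Suppose that $d_0<\mu$ and $d_{m+1}<\mu$. Then there are $u,u'$ with

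$$0<u'-u<t_{m+1}-t_0+2r,\qquad f(u;b,c)<2\mu,\qquad f(u';b,c)>A-2\mu.$$

This gives $c\gamma(u'-u)>\psi(A-2\mu)-\psi(2\mu)$, and so $c\gamma>1/s_1$, a contradiction. Therefore $\widetilde E\ge W\mu^p\ge\Phi^*+\omega>\widetilde\Phi^*$.

**Subcase (ii2).** Let $c\gamma>1/s_1$, that is, $0<s<s_1$. If $\tau\notin J$ or $\kappa s>2W\eta^p$, then $\widetilde E\ge E>\widetilde\Phi^*$ by (12). So let $\tau\in J$ and $s\le2W\eta^p/\kappa$.

For $t\le t_0+r$ we have $t-\tau\le-r$, and by (13) the curve has height at most $s^2$ there. Since $\eta<r$, it follows that $d_0\ge\eta-s^2$, whence $d_0^p\ge\eta^p-p\eta^{p-1}s^2$. The same bound holds for $d_{m+1}$. By (12),

$$\widetilde E-\widetilde\Phi^*\ge\kappa s-2Wp\eta^{p-1}s^2\ge s\Big(\kappa-\frac{4pW^2\eta^{2p-1}}{\kappa}\Big).$$

The last bracket does not depend on $\tau$ or $s$, and it is positive for small $\eta$. $\square$

For LOAD we have thus obtained an equivalence: $\Delta\ge0$ holds if and only if, for every $W$, the extended problem is solvable on $S$ for all small $\eta$.

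**Corollary 5.** *Let $1\le p<\infty$, $A>f_1>f_2>0$ and $0<t_2-t_1<\|(f_1,A-f_2)\|_q$. Let $t_0<t_1$ and $t_3>t_2$ be arbitrary. Then there are $f_0,f_3\in(0,A)$ and positive weights $w_0,\dots,w_3$ such that the pair $1,2$ is the only inversion, inequality (3) holds strictly, and the problem is solvable neither on $S$ nor on $S\cup D$.*

**Proof.** Put $\ell=t_2-t_1$, $a=f_1$ and $a'=A-f_2$. We first choose $w_1,w_2$ so that the two-point data have a negative index.

Let $p=1$, so that $\ell<\max\{a,a'\}$. If $\ell<a$, take $w_2=1$ and $w_1$ so small that $w_1\ell<\min\{\ell,a'\}$. Then $\Phi(t_2)<\Phi(t_1)$ and $L(t_2)=\{1\}$. Hence $\Delta=w_1(\psi_2-\psi_1)<0$. The case $\ell<a'$ is symmetric.

Let $p>1$. Take $w_1=a^{-p}$ and $w_2=(a')^{-p}$, and put $N=\|(a,a')\|_q$. Then

$$\Phi\big(t_1+\ell a^q/N^q\big)\le\frac{\ell^p\big(a^q+(a')^q\big)}{N^{pq}}=(\ell/N)^p<1.$$

So every $\tau\in T$ satisfies $z_1(\tau)<a$ and $z_2(\tau)<a'$. By (6), $\tau$ is neither $t_1$ nor $t_2$. Thus $L(\tau)=\{1\}$, $R(\tau)=\{2\}$, and

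$$\Delta(\tau)=w_1(\tau-t_1)^{p-1}(\psi_2-\psi_1)<0.$$

Now apply Theorem 3(ii), with $\eta<\min\{f_2,A-f_1,A/4\}$. No new inversion is created. In (3) the only negative term is independent of $W$ and $\eta$, while the term of the pair $0,3$ is at least $W^2(t_3-t_0)A/2$. So (3) is strict if $W$ is chosen large enough. $\square$

Consequently, (4) is the weakest condition on individual inversions that guarantees a solution for all weights. Letting $f_1\to A$ and $f_2\to0$ shows that the constant $2^{1/q}$ in Corollary 1 is also best possible.

Nonexistence can occur with equal weights as well.

**Example 1.** Let $A=\gamma=1$ and $w_i=1$, and take

$$P_1=(-5,\,0.01),\quad P_2=(-0.1,\,0.8),\quad P_3=(0.1,\,0.2),\quad P_4=(5,\,0.99).$$

Here $\sum t_i=0$ and $\sum t_if_i=4.84$, so (3) is strict. It is also strict with $\psi_i$ in place of $f_i$. We show that for every $1\le p<\infty$ the problem is solvable neither on $S$ nor on $S\cup D$.

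It suffices to prove that everywhere

$$E>V:=\Phi(0)=2(0.1^p+0.01^p).$$

Since $V\le2(0.11)^p$, by convexity this holds whenever two of the distances have sum greater than $0.22$. Let $Q_i$ be a point of the curve nearest to $P_i$.

If $c\le0$, then $Q_1$ is not lower than $Q_4$, so $d_1+d_4\ge0.98$.

Let $c>0$. If $Q_2$ is not higher than $Q_3$, then $d_2+d_3\ge0.6$. Otherwise put $\sigma=\min\{s,0.01\}$. Since $\psi'\ge4$, the vector $Q_2-Q_3=(\xi,\zeta)$ satisfies $\xi\ge4\sigma\zeta$. Projecting $(Q_2-Q_3)-(P_2-P_3)$ onto the direction $(1,-4\sigma)$ gives

$$d_2+d_3\ge\frac{0.2+2.4\sigma}{\sqrt{1+16\sigma^2}}>0.2+2\sigma.$$

This settles the case $s\ge0.01$. If $s<0.01$ and $|\tau|>2$, then (5) shows that $d_2$ or $d_3$ exceeds $0.7$. If $s<0.01$ and $|\tau|\le2$, then (5) gives $d_1,d_4\ge0.01-e^{-2/s}\ge0.01-s$, and so

$$E>2(0.1+s)^p+2(0.01-s)^p\ge V.$$
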